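# ASYMPTOTICALLY STRONGLY OPTIMAL SEARCH WHEN THE LAWS OF THE OVERLOOK PROBABILITIES ARE UNKNOWN

Claude

*Autonomous unpublished manuscript*

> An object lies in one of $N$ boxes, and each search reveals its own random overlook probability. Suppose these probabilities are independent, with an unknown law $F_i$ in box $i$ which is carried by $(0,1]$ and not concentrated at 1. We give a single rule, using neither the laws nor the deadline, whose probability of failing in $n$ searches is $1+o(1)$ times the least attainable when the laws are known. The rule corrects for the bias caused by not having found the object; the uncorrected rule can lose an arbitrarily large factor. If the overlook probabilities are bounded away from 0 and 1 and the location probabilities are comparable, the relative excess is $O(\sqrt{N/n})$. This order cannot be improved in general, and the bound persists under any joint prior on the $F_i$, with no monotonicity condition. For an arbitrary joint law of overlook probabilities bounded away from 1, we show that giving all but the last $O(N\log(1/\varepsilon))$ searches to the most probable box costs a factor of at most $1+\varepsilon$. When the deadline is given, this yields asymptotically optimal search of independent finite-valued overlook processes with unknown positive kernels and exponentially fading memory.

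*AMS subject classifications.* Primary 90B40; Secondary 62L05, 90C40, 60F10.

*Key words and phrases.* Strong optimality, adaptive search, random overlook probability, exponential tilting, turnpike theorem.

## 1. Introduction and summary

In the model of Hall [5, 6], an object is in box $i$ with known probability $p_i>0$, $1\le i\le N$. If it is there, the $j$th search of that box misses it with probability $\alpha_{ij}$, a random variable which the searcher observes during that search. Let $M$ be the time of detection. A policy is *strongly optimal* if it minimizes $P[M>n]$ for every $n$.

The one-stage look ahead rule was shown to be strongly optimal by Chew [2] for constant overlook probabilities, and by Kan [7] for independent i.i.d. sequences with known laws. Hall [6] admitted dependence under a generalized strong monotonicity condition (G.S.M.C.). His dependent examples are adaptive problems, in which the laws must be learned during the search. The condition severely limits such learning. For $N\ge3$, a search of one box may not change the ratio of the expected detection probabilities of two others. In his nonparametric example, the candidate priors are required to have equal means.

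We ask whether a searcher who knows nothing about the laws can still do as well as one who knows them, at all large deadlines at once. Call a policy *asymptotically strongly optimal* if the ratio of $P[M>n]$ to its least possible value tends to 1. Always searching the most probable box keeps this ratio below $N$, since that rule minimizes the largest undetected mass. The difficulty is to bring the ratio down to 1.

The obstacle is a selection effect. On the event $\{M>n\}$, the values observed in box $i$ do not resemble a sample from $F_i$. They resemble a sample from a tilted law, and the tilt depends on the unknown laws of all the boxes. The usual estimates are therefore wrong on exactly the event whose probability is to be minimized. We show that the tilts can be recovered from the biased samples themselves, because their exponents sum to 1. Our results are as follows.

1. For independent i.i.d. sequences with any laws on $(0,1]$ not concentrated at 1, one explicit rule is asymptotically strongly optimal. If $\delta\le\alpha_{ij}\le1-\delta$ and $p_i\ge\delta p_l$ for all $i,l$, its ratio is at most $1+C_\delta\sqrt{N/n}$ for all $N$ and $n$ (Theorem 1).
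2. Under the same bounds, this estimate holds for every array which is exchangeable within boxes, whatever the dependence between boxes. It holds for Hall's rule too, when that rule is computed from the true joint law (Corollary 1). For these arrays the G.S.M.C. is asymptotically unnecessary.
3. For $N\ge3$ and $\delta\le1/4$, the order $\sqrt{N/n}$ cannot be improved, even by policies which are told the deadline (Theorem 2).
4. For every joint law with $\alpha_{ij}\le1-\delta$, the law is needed only in the last $O_\delta(N\log(1/\varepsilon))$ searches, up to a factor $1+\varepsilon$ (Theorem 3).
5. If the deadline is given, the ratio 1 is also attainable in the limit for independent finite-valued processes with unknown positive kernels and exponentially fading memory (Theorem 4).

Section 6 shows that the uncorrected rule can lose an arbitrarily large factor, that Theorem 1 fails for every policy if atoms at 0 are allowed, and that Corollary 1 does not extend to arbitrary arrays.

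For independent boxes with known laws, the mean search time can be treated by index theory [4]. Finite-horizon bandit algorithms such as that of Ma [10] secure a constant fraction of the optimal detection probability. Without knowledge of the laws, the scheduling results of Lassota, Lindermayr, Megow and Schlöter [9] for chains give a constant factor for the mean search time. None of these controls the ratio of failure probabilities. In a different search model with sequential stopping, Nitinawarat and Veeravalli [11] attain the optimal error exponent without knowing the target's distribution. In the related problem of fixed-budget best arm identification, Degenne [3] shows that even the oracle exponent cannot in general be attained by one algorithm. Komiyama [8] shows that the Bayes procedure there can be poor at fixed parameters.

Our tools include the classical exponential change of measure, inverse weighting of biased samples (see Vardi [14], where the bias is known), and Assouad's method [1]. Theorem 3 is a turnpike theorem in the spirit of Shapiro [13], but it needs no Markov structure.

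## 2. The model and a change of measure

Let $N\ge2$, and let the array $\{\alpha_{ij}\}$ be independent of the object's location. Policies may be randomized. We let a policy run forever, as though every search failed.

The *look* $(i,j)$, $j\ge0$, is the $(j+1)$st search of box $i$. Its *mass* is $s_{ij}=p_i\prod_{l\le j}\alpha_{il}$. Let $\mathcal H_t$ be the history after $t$ searches, of which $m_i(t)$ were in box $i$. The look "made at time $t$" is the next one. Put
$$S_i(t)=s_{i,m_i(t)},\qquad L_t=\max_iS_i(t).$$
Then
$$R_\sigma(n):=P_\sigma[M>n]=E\sum_iS_i(n).$$
The minimum $R^*(n)$ over policies is attained, by backward induction.

A *weighted rule* searches at time $t$ a box maximizing $w_i(t)S_i(t)$, where the weights are $\mathcal H_t$-measurable and ties go to the lowest index. The rule with all weights equal to 1 is denoted by $b$. It searches the most probable box.

For $0<\delta\le1/2$, *condition* $B(\delta)$ means that $\delta\le\alpha_{ij}\le1-\delta$ and $p_i\ge\delta p_l$ for all $i,j,l$. Under this condition, $c$ and $C$ denote positive constants depending only on $\delta$, unless we say otherwise.

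**Lemma 1.** *Under $B(\delta)$, a rule with weights in $[\delta,1]$ satisfies, for $t\le u$,*
$$S_i(t)\ge\delta^2L_t,\qquad L_u\le\delta^{-2}(1-\delta)^{(u-t)/N}L_t,\qquad m_i(t)\ge ct/N-3.\tag{2.1}$$

*Proof.* If box $i$ was last searched at time $t'<t$, then $S_i(t)\ge\delta S_i(t')\ge\delta^2L_{t'}\ge\delta^2L_t$. If it has not been searched, then $S_i(t)=p_i\ge\delta L_0$. This proves the first inequality. The second follows by applying the first to a box searched at least $(u-t)/N$ times between $t$ and $u$. The third follows from $\delta^{m_i(t)+1}L_0\le L_t\le\delta^{-2}(1-\delta)^{t/N}L_0$. ∎

Until Section 5, the $\alpha_{ij}$ are independent and $\alpha_{ij}$ has law $F_i$ (conditionally on $F$, in Corollary 1). Put $q_i=\int(1-x)\,dF_i$, and call $v_{ij}=q_is_{ij}$ the *value* of the look $(i,j)$. For a policy $\sigma$ whose first $n$ looks form the set $A$, define
$$D_n=\max_{|B|=n}\sum_Bv_{ij}-\sum_Av_{ij}.$$
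Since $|A|=|B|$, for every $\lambda$ we have
$$D_n\le\sum_{A^c}(v_{ij}-\lambda)^++\sum_A(\lambda-v_{ij})^+.\tag{2.2}$$
The next lemma is a form of Kan's theorem [7].

**Lemma 2.** *For any laws $F_i$ on $[0,1]$, $R_\sigma(n)-R^*(n)=ED_n$.*

*Proof.* The mass $s_{ij}$ and the event $\{(i,j)\in A\}$ are determined by variables other than $\alpha_{i,j+1}$. Hence
$$1-R_\sigma(n)=E\sum_As_{ij}(1-\alpha_{i,j+1})=E\sum_Av_{ij}.$$
The values in each box are nonincreasing, so the rule with weights $q_i$ collects the $n$ largest. ∎

Call $F=(F_1,\dots,F_N)$ *regular* if each $F_i$ is carried by $(0,1]$ and is not concentrated at 1. The functions $\theta\mapsto\int x^\theta dF_i$ then decrease strictly and continuously from 1. Inverting them shows that there are unique $\theta_i>0$ and $\rho\in(0,1)$ with
$$\int x^{\theta_i}\,dF_i=\rho\quad(1\le i\le N),\qquad\sum_i\theta_i=1.\tag{2.3}$$
Let $G_i(dx)=\rho^{-1}x^{\theta_i}F_i(dx)$, and let $Q$ be the law under which the $\alpha_{ij}$ are independent with laws $G_i$. Put
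$$\Gamma_t=\prod_iS_i(t)^{\theta_i},\qquad z_t=\rho^t\Gamma_0.$$
Whatever the policy, $dQ/dP=\Gamma_t/z_t$ on $\mathcal H_t$. Thus, for a bounded stopping time $T$ and an $\mathcal H_T$-measurable $X\ge0$,
$$EX=E_Q[z_TX/\Gamma_T].\tag{2.4}$$
Since $E\Gamma_n=z_n$ and $\Gamma_n\le\sum_i\theta_iS_i(n)$,
$$R^*(n)\ge z_n/\max_i\theta_i\ge z_n.\tag{2.5}$$
Under $B(\delta)$ we have $\delta^{\theta_i}\le\rho\le(1-\delta)^{\theta_l}$ for all $i,l$, and some $\theta_i$ is at most $1/N$. Also $L_n\le\delta^{-2}\Gamma_n$ for every rule covered by Lemma 1. Therefore
$$\rho\ge\delta^{1/N},\qquad\theta_l\le C/N,\qquad cNz_n\le R^*(n)\le CNz_n.\tag{2.6}$$

For those rules, the law of the history given $M>n$ has a density with respect to $Q$ which is bounded above and below. This is the sense in which an unsuccessful searcher samples from $G$ rather than from $F$.

## 3. The corrected rule

Since $F_i$ has no atom at 0, $\int x^{-\theta_i}dG_i=1/\rho$ for every $i$. Together with $\sum\theta_i=1$, this determines $\theta$, and hence $F$, from $G$. We solve the same equations with the empirical laws in place of $G$.

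**Definition.** Put $\alpha_{i0}=1/2$, and at time $t$ write
$$\langle f\rangle_i=\frac1{m_i(t)+1}\sum_{j=0}^{m_i(t)}f(\alpha_{ij}).$$
Let $\hat\theta_1,\dots,\hat\theta_N$ be the unique positive numbers with
$$\langle x^{-\hat\theta_1}\rangle_1=\dots=\langle x^{-\hat\theta_N}\rangle_N,\qquad\sum_i\hat\theta_i=1.\tag{3.1}$$
The *corrected rule* $\hat g$ is the weighted rule with weights
$$\hat q_i(t)=\frac{\langle(1-x)x^{-\hat\theta_i}\rangle_i}{\langle x^{-\hat\theta_i}\rangle_i}.\tag{3.2}$$

The fictitious observation $1/2$ makes each $\langle x^{-\theta}\rangle_i$ increase strictly from 1 to $\infty$, so (3.1) is always solvable. The rule has no tuning constants and no separate exploration phase.

**Theorem 1.** (i) *For every regular $F$ and every positive $p$,*
$$R_{\hat g}(n)/R^*(n)\to1.$$
(ii) *Under $B(\delta)$, for all $N\ge2$ and $n\ge1$,*
$$R_{\hat g}(n)\le\bigl(1+C\sqrt{N/n}\bigr)R^*(n),$$
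*where $C$ depends only on $\delta$.*

Part (ii) rests on two lemmas. The first says that only errors made near the deadline matter.

**Lemma 3.** *Under $B(\delta)$ there is an integer $K=K(\delta)$ such that every rule with weights in $[\delta,1]$ satisfies*
$$D_n\le CL_n\sum_ie_i,\qquad e_i=\max_{(n-KN)^+\le t<n}|w_i(t)-q_i|.$$

*Proof.* Put $\lambda_t=\max_iw_i(t)S_i(t)$, and use (2.2) with $\lambda=\min_{t<n}\lambda_t=\lambda_{t^*}$. Note that $\lambda\le L_{n-1}\le L_n/\delta$. Call $t<n$ *late* if $\lambda_t\le\lambda/\delta$; in particular $t^*$ is late. For late $t$ we have $\delta L_t\le\lambda_t\le\delta^{-2}L_n$, so (2.1) gives $n-t\le KN$.

If $(i,j)\notin A$, then $w_i(t^*)s_{ij}\le\lambda$. Hence $s_{ij}\le\lambda/\delta$ and $v_{ij}-\lambda\le e_is_{ij}$.

If $(i,j)\in A$ is made at time $t$ and $v_{ij}<\lambda$, then again $s_{ij}\le\lambda/\delta$. Since $\lambda_t=w_i(t)s_{ij}$, the time $t$ is late, and $\lambda-v_{ij}\le\lambda_t-v_{ij}\le e_is_{ij}$.

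In any one box, the masses not exceeding $\lambda/\delta$ sum to at most $\lambda/\delta^2$. The lemma follows. ∎

**Lemma 4.** *Under $B(\delta)$, along any rule with weights in $[\delta,1]$ and for $u\ge1$,*
$$E_Q\sup_{t\ge u}|\hat q_i(t)-q_i|^2\le CN/u.$$

*Proof.* We may assume that $u/N$ is large. By (2.1), every box then has at least $m\ge cu/N$ observations from time $u$ on. Suppose $\int f\,dG_l=0$ and $|f|\le a$ on $[\delta,1-\delta]$. Doob's inequality for the reversed martingale of sample means gives
$$\Bigl\|\sup_{t\ge u}|\langle f\rangle_l|\Bigr\|_{L^2(Q)}\le3a/\sqrt m.\tag{3.3}$$

Put $\psi_l(\theta)=\log\langle x^{-\theta}\rangle_l+\log\rho$ and $y_l=\psi_l(\theta_l)$. The logarithm is 1-Lipschitz on $[1,\infty)$, so $|y_l|\le|\langle x^{-\theta_l}-1/\rho\rangle_l|$. Because $\sum\hat\theta_l=\sum\theta_l$, the common value of the $\psi_l(\hat\theta_l)$ lies between $\min y_l$ and $\max y_l$. Since $\psi_i'\ge\delta$, we obtain $\delta|\hat\theta_i-\theta_i|\le2\sum_l|y_l|$.

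The derivative of the ratio (3.2) with respect to $\hat\theta_i$ is a covariance of $1-x$ and $-\log x$, and so is bounded by $\log(1/\delta)$. Its denominator is at least 1. Thus
$$|\hat q_i-q_i|\le|\langle(1-x-q_i)x^{-\theta_i}\rangle_i|+C\sum_l|\langle x^{-\theta_l}-1/\rho\rangle_l|.$$
Each function averaged here has mean zero under the corresponding tilted law. The first is bounded by $C$, and by (2.6) each of the others is bounded by $\delta^{-\theta_l}-1\le C/N$. Now apply (3.3). ∎

*Proof of Theorem 1(ii).* The weights of $\hat g$ lie in $[\delta,1]$. Lemmas 2 and 3, with (2.4) and $L_n\le\delta^{-2}\Gamma_n$, give
$$R_{\hat g}(n)-R^*(n)\le Cz_n\sum_iE_Qe_i.$$
We have $E_Qe_i\le C\sqrt{N/n}$, by Lemma 4 if $n\ge2KN$, and because $e_i\le1$ otherwise. The result follows from (2.6). ∎

*Proof of Theorem 1(i).* Here constants may depend on $F$ and $p$. Let $\gamma_t=\max_iq_iS_i(t)$, let $v_t$ be the value of the look made at time $t$, and put $\eta_t=1-v_t/\gamma_t\in[0,1]$. Use (2.2) with $\lambda=\gamma_n$, for which the first sum vanishes. As $\gamma_t\ge\gamma_n$,
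$$(\gamma_n-v_t)^+\le\eta_t\gamma_n1\{\gamma_n>v_t\}\le\eta_tL_n^2/v_t.$$
Hence
$$\frac{ED_n}{z_n}\le\sum_{t<n}E_Q\Bigl[\eta_t\,\frac{L_n}{v_t}\,\frac{L_n}{\Gamma_n}\Bigr].\tag{3.4}$$
By Lemma 2 and (2.5), it suffices to show that this tends to 0. The factor $L_n/\Gamma_n$ is now unbounded, because the last observation in a box may be very small. We absorb it by removing the tilt from those last observations.

Take independent variables $Y_{ij}\sim G_i$ and $Z_i\sim F_i$. For $\tau\in\{-1,0,1,\dots\}^N$, define *experiment $\tau$* as follows. Run $\hat g$. When it searches box $i$ at time $t$, show it $Z_i$ if $t=\tau_i$, and otherwise the next unused $Y_{ij}$. Write $E^\tau$ for expectation in this experiment. We prove three facts, each uniform in $\tau$.

*Step 1: the weights are not too small.* The functions $1-x$ and $x^{-\theta}$ both decrease in $x$, so $\hat q_i\ge\langle1-x\rangle_i$. In every experiment all weights are therefore at least
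$$\kappa=\min_i\inf_{m\ge0}\frac{\frac12+\sum_{j\le m}(1-Y_{ij})}{m+2}.$$
The fraction can be below $y$ only if $m>1/(2y)-2$. Hoeffding's inequality, summed over these $m$, gives $P[\kappa<y]\le Ce^{-c/y}$ for small $y$. Thus $1/\kappa$ has moments of all orders. A box searched at time $t$ has $S_i(t)\ge\kappa L_t$.

*Step 2: the largest mass decays.* Choose $\varepsilon>0$ such that every $F_i$ and $G_i$ gives probability at least $\varepsilon$ to $(0,1-\varepsilon]$. Let $J$ count the observations in this interval at times $t,\dots,n-1$. Some box receives at least $J/N$ of them. Considering the last of these searches of that box, we obtain
$$L_n/L_t\le\kappa^{-1}(1-\varepsilon)^{J/N-1},$$
which is also true when $J=0$. Successive conditioning gives $E^\tau y^J\le(1-\varepsilon+\varepsilon y)^{n-t}$ for $0<y<1$. By the Cauchy–Schwarz inequality, for each fixed $\beta>0$,
$$E^\tau(L_n/L_t)^\beta\le Ce^{-c(n-t)}.\tag{3.5}$$

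*Step 3: the weights converge.* Some box is searched at least $t/N$ times before time $t$. Therefore, for every $i$,
$$p_iZ_i\prod_{j\le m_i(t)}Y_{ij}\le L_t\le\kappa^{-1}\max_l\prod_{j\le t/N-2}Y_{lj}.$$
The right side tends to 0 almost surely, and the factors on the left are positive. Hence $m_i(t)\to\infty$ almost surely, uniformly in $\tau$. All limits in this step are meant in that sense.

By the strong law, for each fixed $\theta\ge0$,
$$\langle x^{-\theta}\rangle_i\to\int x^{-\theta}dG_i\in[1,\infty].$$
This limit is less than, equal to, or greater than $1/\rho$ according as $\theta$ is less than, equal to, or greater than $\theta_i$. Fix a small $a>0$. If $\hat\theta_i\ge\theta_i+a$, then $\hat\theta_l\le\theta_l-a/N$ for some $l$, and for large $t$ this contradicts (3.1). Since both vectors sum to 1, it follows that $\hat\theta\to\theta$.

The common value in (3.1) lies between the least and the greatest of the $\langle x^{-\theta_l}\rangle_l$, so it tends to $1/\rho$. By the strong law and monotonicity in the exponent,
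$$\langle x^{1-\hat\theta_i}\rangle_i\to\int x^{1-\theta_i}dG_i=(1-q_i)/\rho.$$
Thus $\hat q_i\to q_i$, and so $\eta_t\to0$. By bounded convergence,
$$a_t:=\sup_\tau(E^\tau\eta_t^4)^{1/4}\to0.\tag{3.6}$$

*Step 4: conclusion.* Split each expectation in (3.4) according to the vector $\tau$ of last search times before $n$, with $\tau_i=-1$ for a box never searched. Put $L_{-1}=L_0$, $\tau_*=\min\tau_i$ and $\theta_*=\min\theta_i$. Let $x_i$ be the observation at time $\tau_i$, and let $\kappa_n$ be the least of all the weights before time $n$.

If $\tau_i\ge0$, then $S_i(n)\ge\kappa_nx_iL_{\tau_i}$. Otherwise $S_i(n)\ge cL_{-1}$. Consequently
$$\frac{L_n}{\Gamma_n}\le\frac C{\kappa_n}\Bigl(\frac{L_n}{L_{\tau_*}}\Bigr)^{\theta_*}\prod_{i:\tau_i\ge0}\rho x_i^{-\theta_i}.$$
On the event that the last search times are $\tau$, the final product is the likelihood ratio of experiment $\tau$ with respect to $Q$. Moreover $v_t\ge c\kappa_nL_t$, and $\kappa_n\ge\kappa$ in that experiment. So (3.4) is at most
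$$C\sum_{\tau\in\{-1,\dots,n-1\}^N}\ \sum_{t<n}E^\tau\Bigl[\kappa^{-2}\,\eta_t\,\frac{L_n}{L_t}\Bigl(\frac{L_n}{L_{\tau_*}}\Bigr)^{\theta_*}\Bigr].$$
By Hölder's inequality, Step 1, (3.5) and (3.6), each term is at most $Ca_te^{-c(n-t)}e^{-c(n-\tau_*)}$. At most $k^N$ vectors have $n-\tau_*=k$. The total is therefore at most $C\sum_{t<n}a_te^{-c(n-t)}$, which tends to 0. ∎

We return to dependent boxes. By de Finetti's theorem, an array whose law is invariant under finite permutations within each box is a mixture of the arrays just considered, with some joint prior $\mu$ on $F$. Hall's rule $g$ is then the weighted rule with $w_i(t)=E[q_i\mid\mathcal H_t]$.

**Corollary 1.** *Suppose the array is exchangeable within boxes and $B(\delta)$ holds. For both $\pi=\hat g$ and $\pi=g$, and all $n\ge1$,*
$$P_\pi[M>n]\le\bigl(1+C\sqrt{N/n}\bigr)\int R_F^*(n)\,\mu(dF)\le\bigl(1+C\sqrt{N/n}\bigr)\inf_\sigma P_\sigma[M>n].$$

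*Proof.* The second inequality is immediate. For $\hat g$, the first follows by integrating Theorem 1(ii).

For $g$, Lemmas 2 and 3 apply for each $F$ and bound the excess by $C\sum_iE[L_ne_i]$, where $E$ now includes the prior. The case $n<2KN$ follows as before. Otherwise put $u=n-KN\ge n/2$. Since $w_i$ is a martingale, Doob's inequality gives
$$E[e_i^2\mid\mathcal H_u]\le9\operatorname{Var}(q_i\mid\mathcal H_u)\le9E[(\hat q_i(u)-q_i)^2\mid\mathcal H_u].$$
As $L_n\le L_u$,
$$E[L_ne_i]\le3\,(EL_u)^{1/2}\bigl(E[L_u(\hat q_i(u)-q_i)^2]\bigr)^{1/2}.$$
For each $F$, (2.6) gives $z_u\le\delta^{-K}z_n\le CR_F^*(n)/N$. By (2.4) and Lemma 4, the two expectations on the right, taken given $F$, are at most $CR_F^*(n)/N$ and $CR_F^*(n)/n$. Integrate over $F$ and sum over $i$. ∎

## 4. A lower bound

The instances in the next theorem satisfy $B(1/4)$.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $N\ge3$, $n_0\ge N$ and $p_i=1/N$. For each deadline $n$, let $\sigma_n$ be any policy not depending on $F$. Then for some $n\in[n_0,n_0+3N]$ and some laws $F_i$ on $\{1/4,1/2\}$,*
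$$R_{\sigma_n}(n)\ge\bigl(1+c\sqrt{N/n}\bigr)R^*(n).$$

*Proof.* Put $\Delta=c_0\sqrt{N/n_0}$, where $c_0=1/2560$. For $\omega\in\{-1,1\}^N$, define $G_i$ on $\{1/4,1/2\}$ by $G_i\{1/4\}=\frac12+\omega_i\Delta$. Choose $\theta_i$ summing to 1 so that the integrals $\int x^{-\theta_i}dG_i$ have a common value $1/\rho$, and set $F_i(dx)=\rho x^{-\theta_i}G_i(dx)$. Then $G$ is the tilt of $F$. Let $\bar E$ denote expectation when $\omega$ is uniform and the array has the tilted law $Q^\omega$.

Boxes of the same sign have the same $q_i$, say $q_+$ or $q_-$. If both signs occur, then
$$q_+-q_-\ge c\Delta.\tag{4.1}$$
To see this, write $f=F_i\{1/4\}$, so that $q_i=\frac12+\frac f4$. For fixed $\rho\ge1/4$, the equation $(1-f)2^{-\theta}+f4^{-\theta}=\rho$ makes $\theta$ a decreasing function of $f$ with bounded derivative. Hence $G_i\{1/4\}=f4^{-\theta}/\rho$ is an increasing function of $f$ with bounded derivative, which gives (4.1).

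*Choice of the deadline.* All masses have the form $2^{-k}/N$. Call the looks with a given $k$ a *layer*, and list all looks in order of decreasing mass. For a deadline $n$, let $\lambda$ be the mass of the $n$th look, $I$ the set of boxes represented in its layer, and $h$ its position within that layer. Put $H_n=\min(h,|I|-h)$.

A layer has at most $N$ looks, and two consecutive layers have at least $N$ together. So the positions $n_0,\dots,n_0+3N$ contain a whole layer of some size $d\ge N/2$, and $d\ge2$. This layer contributes $\lfloor d^2/4\rfloor\ge N^2/20$ to $\sum_nH_n$. We may therefore fix an $n$ in this range with $\bar EH_n\ge N/80$. Write $\sigma=\sigma_n$.

*An auxiliary experiment.* First make all looks of mass greater than $\lambda$. This can be done by following $b$, since the size of a layer is visible when it begins. Then run $\sigma$ from its start, reusing observations already made. Stop when $\sigma$ has made $n$ looks, or $N$ looks of mass less than $\lambda$. The number $T$ of distinct looks is at most $n+2N$. Let $\mathcal G$ be the resulting history.

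If $\sigma$ has made $N$ looks of mass less than $\lambda$, put $\xi=N$. Otherwise let $X$ be the number of looks of mass $\lambda$ made by $\sigma$. By a fixed rule, form $\min(X,|I|-X)$ disjoint pairs $(i,l)$ in $I$ such that $\sigma$ omits the look of mass $\lambda$ in box $i$ and makes it in box $l$. Let $Z$ count the pairs with $\omega_i=1$ and $\omega_l=-1$, and put $\xi=Z+|X-h|$. We claim that
$$D_n\ge c\Delta\lambda\xi.\tag{4.2}$$

Since $1/2\le q_i\le3/4$, the values above, in and below the layer are respectively at least $\lambda$, in $[\lambda/2,3\lambda/4]$, and at most $3\lambda/8$. If $\sigma$ omits $U$ looks above the layer and makes $W$ below it, then $D_n\ge(\lambda/8)\max(U,W)$. In the first case $W\ge N$. In the second, $X-h=U-W$, and exchanging looks within the $Z$ counted pairs also shows that $D_n\ge c\Delta\lambda Z$. This proves (4.2).

For fixed $\omega$, the variable $\lambda\xi$ is $\mathcal G$-measurable. Also $\Gamma_T\le\lambda$ and $z_T\ge\rho^{2N}z_n\ge z_n/16$. Lemma 2, (2.4) and (2.6) now give
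$$R_\sigma(n)/R^*(n)-1\ge c\Delta\,E_{Q^\omega}\xi/N.\tag{4.3}$$

*The signs remain uncertain.* Under $\bar E$ the likelihood factors over boxes. The signs are thus independent given $\mathcal G$; let $\pi_i$ be the conditional probability that $\omega_i=1$. We have
$$\pi_i(1-\pi_l)\ge\tfrac14-|\pi_i-\tfrac12|-|\pi_l-\tfrac12|,\qquad\min(X,|I|-X)+|X-h|\ge H_n.$$
Therefore
$$\bar E\xi\ge\tfrac14\bar EH_n-\sum_i\bar E|\pi_i-\tfrac12|.$$
Each observation has Kullback–Leibler divergence at most $4\Delta^2$ from a fair coin. The mutual information between $\omega$ and $\mathcal G$ is consequently at most $4\Delta^2(n+2N)\le24c_0^2N$. By Pinsker's inequality it is at least $2\sum_i\bar E(\pi_i-\frac12)^2$. Hence $\sum_i\bar E|\pi_i-\frac12|\le4c_0N$, and $\bar E\xi\ge N/640$. Some $\omega$ has $E_{Q^\omega}\xi\ge N/640$, and (4.3) completes the proof. ∎

## 5. General overlook processes

We now allow any joint law. Let $R^{(k)}(n)$ be the least value of $R_\sigma(n)$ among policies which follow $b$ for their first $n-k$ searches.

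**Theorem 3.** *Suppose that $0\le\alpha_{ij}\le1-\delta$, the joint law being otherwise arbitrary. For all $N$, $p$ and $0\le k\le n$,*
$$R^{(k)}(n)\le\bigl(1+Ce^{-ck/N}\bigr)R^*(n),$$
*where $c$ and $C$ depend only on $\delta$.*

*Proof.* Let $\sigma$ be optimal for deadline $n$, and let $A$ be its set of $n$ looks. Run $b$ on the same array; $L_t$ refers to $b$ throughout. The look which $b$ makes at time $t$ has mass $L_t$. Let $\chi_t$ indicate that this look is not in $A$, and put
$$u_s=\sum_{t<s}E[\chi_tL_t],\qquad0\le s\le n.$$
Masses in a box decrease geometrically, so
$$u_n\le E\sum_{A^c}s_{ij}\le R^*(n)/\delta.\tag{5.1}$$

Call $s_{ij}-s_{i,j+1}\in[\delta s_{ij},s_{ij}]$ the *gain* of the look $(i,j)$. The detection probability of a policy is its expected total gain. Let $\sigma^s$ follow $b$ for $s$ searches and then run $\sigma$ from its start, reusing observations, until $n$ looks have been made in all.

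This policy makes $\sum_{t<s}\chi_t$ looks outside $A$ and omits equally many looks of $A$. An omitted look is not among the first $s$ looks of $b$, so its mass is at most $L_s$. Comparing gains, and using the optimality of $\sigma$, we obtain
$$0\le R_{\sigma^s}(n)-R^*(n)\le\sum_{t<s}E[\chi_t(L_s-\delta L_t)]\le u_s.\tag{5.2}$$

Under $b$ we have $L_{t+N}\le(1-\delta)L_t$, since one search brings any box down to that level. Choose an integer $r$ with $(1-\delta)^r\le\delta/2$. For $s\ge rN$, (5.2) gives
$$\delta u_s\le\sum_{t<s}E[\chi_tL_s]\le(u_s-u_{s-rN})+\tfrac\delta2u_{s-rN}.$$
Equivalently,
$$u_{s-rN}\le\frac{1-\delta}{1-\delta/2}\,u_s.$$
Since $u_s$ is nondecreasing, iteration from (5.1) gives $u_{n-k}\le Ce^{-ck/N}R^*(n)$. Apply (5.2) with $s=n-k$. ∎

**Corollary 2.** *Fix $N$, $p$ and any joint law satisfying $B(\delta)$. If $n_1<n_2<\cdots$ and $n_{j+1}-n_j\to\infty$, there is one policy $\sigma$, depending on the law and the sequence, with $R_\sigma(n_j)/R^*(n_j)\to1$.*

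*Proof.* Suppose $b$ is followed until time $s$, and any $k$ further looks are made. By (2.1) these have mass at least $\delta^{k+2}L_s$, so $b$ itself would make all of them before time $s+CN(k+1)$, where we take $C\ge1$.

Choose $k_j\to\infty$ so slowly that $s_j=n_j-k_j$ satisfies $s_{j+1}\ge s_j+CN(k_j+1)$ for all large $j$. For these $j$, use the best continuation for deadline $n_j$ from time $s_j$. Then resume $b$, skipping the looks already made. At time $s_{j+1}$ the looks made are exactly the first $s_{j+1}$ looks of $b$. Thus $R_\sigma(n_j)=R^{(k_j)}(n_j)$, and Theorem 3 applies. ∎

Theorem 3 also lets us apply the bias correction when the optimal policy has no simple form. Let $V\subset(0,1)$ be a known finite set and let $\Omega=V^{\mathbb N}$. For a function $f$ on $\Omega$, let $\operatorname{var}_jf$ be the supremum of $|f(x)-f(y)|$ over $x,y$ which agree in their first $j$ coordinates. For $0<\beta<1$, let $\mathcal B_\beta$ be the Banach space with norm $\|f\|_\infty+\sup_j\beta^{-j}\operatorname{var}_jf$.

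A *kernel* is a strictly positive $f$, in $\mathcal B_\beta$ for some $\beta$, with $\sum_{a\in V}f(ax)=1$ for all $x$. Here $f(ax)$ is the probability that the next value is $a$ when the past, read backward, is $x$. Markov chains of every order with positive transition probabilities are included.

**Theorem 4.** *There are policies $\sigma_n$, depending only on $n$, $N$, $p$ and $V$, with the following property. If the boxes are independent and box $i$ is generated by a kernel $f_i$ from a fixed initial past, then*
$$R_{\sigma_n}(n)/R^*(n)\to1,$$
*uniformly in the initial pasts.*

By the uniformity, the conclusion also holds for random initial pasts, and in particular for stationary processes.

*Proof.* Constants may now depend on $N$, $p$, $V$ and the kernels. Condition $B(\delta)$ holds for some $\delta$.

We use the Ruelle–Perron–Frobenius theorem and its perturbation theory [12, Theorem 2.2 and Chapter 4]. For real $u\in\mathcal B_\beta$, the operator
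$$(\mathcal L_uh)(x)=\sum_{a\in V}e^{u(ax)}h(ax)$$
on $\mathcal B_\beta$ has a simple isolated eigenvalue $\Lambda(u)=\lim_m\|\mathcal L_u^m1\|_\infty^{1/m}$. It is the only eigenvalue with a strictly positive eigenfunction $h_u$. Both $\Lambda(u)$ and $h_u$, normalized at a fixed point, depend analytically on $u$. Define the kernel
$$\mathcal N(u)(ax)=\frac{e^{u(ax)}h_u(ax)}{\Lambda(u)h_u(x)}.$$

*Tilting and its inverse.* Put $\ell(ax)=\log a$. The slope of $\theta\mapsto\log\Lambda(u+\theta\ell)$ lies between $\log\min V$ and $\log\max V<0$. Since $\Lambda(\log f_i)=1$, there are unique positive $\theta_i$ summing to 1 for which the numbers $\Lambda(\log f_i+\theta_i\ell)$ have a common value $\rho$. Put $\tilde f_i=\mathcal N(\log f_i+\theta_i\ell)$.

Conversely, given strictly positive functions $\phi_1,\dots,\phi_N$ in $\mathcal B_\beta$, choose the real numbers $\theta_i'$ summing to 1 which make the $\Lambda(\log\phi_i-\theta_i'\ell)$ equal. Set $\Phi(\phi)_i=\mathcal N(\log\phi_i-\theta'_i\ell)$. By the slope bounds and the implicit function theorem, $\Phi$ is locally Lipschitz in each $\mathcal B_\beta$. The reciprocal of the eigenfunction defining $\tilde f_i$ is an eigenfunction for $\log\tilde f_i-\theta_i\ell$, with eigenvalue $1/\rho$. It follows that $\Phi(\tilde f)=f$.

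Let $Q$ be generated by the $\tilde f_i$ from the same pasts, and define $\Gamma_t$ and $z_t$ as before. The eigenfunction factors telescope, so on $\mathcal H_t$ the density $dQ/dP$ lies between constant multiples of $\Gamma_t/z_t$. Hence
$$R^*(n)\ge cz_n,\qquad E[L_s;B]\le Cz_sQ(B)\quad\text{under }b,\text{ for }B\in\mathcal H_s.\tag{5.3}$$

*The policy.* Put $k=\lceil\sqrt{\log n}\rceil$, $m=\lfloor\sqrt n\rfloor$ and $s=n-k$. Follow $b$ until time $s$. For large $n$, every box then has at least $m$ observations, by (2.1); for smaller $n$ use $b$ throughout.

From the first $m$ observations in box $i$, form the empirical Markov kernel $\hat f_i$ of order $k$, adding 1 to every count. Then $\Phi(\hat f)$ is again Markov of order $k$, since the operators involved preserve functions of $k$ coordinates. Use the last $k$ searches optimally for the kernels $\Phi(\hat f)$.

*Its error.* Choose $\beta$ with all $f_i$, and hence all $\tilde f_i$, in $\mathcal B_\beta$. Under $Q$, each successive block of $k$ observations equals a given word $w$ with conditional probability at least $(\min\tilde f_i)^k=n^{-o(1)}$. By Chernoff's bound, for large $n$ the word $w$ occurs at least $m^{7/8}$ times, except with probability at most $e^{-\sqrt m}$.

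The number of times $w$ is followed by $a$, minus the sum of the corresponding conditional probabilities, is a martingale with increments bounded by 1. By Azuma's inequality it is at most $m^{3/4}$ in absolute value, except with probability at most $2e^{-\sqrt m/2}$. There are $n^{o(1)}$ words. So for large $n$, outside an event $B\in\mathcal H_s$ with $Q(B)\le\exp(-n^{1/5})$,
$$\|\hat f_i-\tilde f_i\|_\infty\le C(\beta^k+m^{-1/8})\le C\beta^k\quad\text{for all }i.$$

Fix $\beta'\in(\beta,1)$. Since $\operatorname{var}_j\hat f_i=0$ for $j>k$, the norm of $\hat f_i-\tilde f_i$ in $\mathcal B_{\beta'}$ is at most $C(\beta/\beta')^k$ outside $B$. The Lipschitz property of $\Phi$ gives
$$\|\Phi(\hat f)_i/f_i-1\|_\infty\le C(\beta/\beta')^k.$$
The true and estimated probabilities of any continuation of length $k$ therefore differ by a factor $\exp\{O(k(\beta/\beta')^k)\}=1+o(1)$. Outside $B$, the chosen continuation is thus within a factor $1+o(1)$ of the best one. On $B$, the final total mass is at most $NL_s$. By (5.3) and Theorem 3,
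$$R_{\sigma_n}(n)\le(1+o(1))R^{(k)}(n)+C\rho^{-k}z_nQ(B)=(1+o(1))R^*(n).$$
None of these bounds depends on the initial pasts. ∎

## 6. Illustrations and examples

All three examples have $N=2$.

(a) *Without the correction, the loss can be arbitrarily large.* Consider the rule $\pi$ with weights
$$w_i=\frac{\nu_i+\sum_{1\le j\le m_i}(1-\alpha_{ij})}{\mu_i+m_i},\qquad0<\nu_i<\mu_i.$$
This is the plug-in rule, and it is also Hall's rule for independent Dirichlet process priors. Take $p=(\frac12,\frac12)$ and an integer $r\ge5$. Let $F_1$ give probability $3/4$ to 1 and $1/4$ to $2^{-r}$, and let $F_2$ be concentrated at $1/2$. Then
$$\rho=2^{-\theta_2}=\tfrac34+\tfrac142^{-r\theta_1}.$$
Since $\rho>3/4$, we have $\theta_1>1/2$. Hence $\rho\le7/8$ and $\theta_2>1/6$. Put $a=G_1\{2^{-r}\}$, so that $a\le2^{-r\theta_1}\le2^{-r/2}$.

Under $b$, the two masses are equal at time $n$ unless $2^{-r}$ was observed at time $n-1-j$ for some $0\le j<r$. In that case $S_2/S_1=2^{r-j}$. By (2.4),
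$$R^*(n)/z_n\le2+2\sum_{j<r}a2^{(r-j)\theta_1}\le9.$$

Under $Q$ the weights of $\pi$ are almost surely bounded away from 0. Both boxes are therefore searched infinitely often, and eventually $w_1\le a$ and $w_2\ge1/4$. From then on, $S_1/S_2\ge1/(4a)$ whenever box 1 is chosen. This inequality still holds at time $n$ if the last search of box 1 gave the value 1, or was followed by at least $r$ searches of box 2. The remaining case has $Q$-probability at most $ra$. Since $S_1/\Gamma=(S_1/S_2)^{\theta_2}$,
$$\liminf_{n\to\infty}R_\pi(n)/R^*(n)\ge\tfrac19(1-ra)(4a)^{-1/6}.$$
This tends to infinity with $r$, whereas the ratio for $\hat g$ tends to 1 for every $r$. There is no conflict with Hall's theorem or with Corollary 1, which concern averages over the prior.

(b) *Atoms at zero make adaptation impossible.* Take $p=(\frac12,\frac12)$. In one box the overlook probability is always $1/2$. In the other, called the good box, it is $1/2$ with probability $3/4$ and 0 otherwise. The searcher does not know which box is good.

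Let $n=2m+1$ with $m\ge1$. An informed searcher can search the good box until a 0 appears or $m$ searches are made, and give the remaining searches to the other box. Thus
$$R^*(n)\le\tfrac12(3/8)^m+2^{-n-1}\sum_{j=1}^m2^j(3/4)^{j-1}\le\tfrac32(3/8)^m.$$

A nonrandomized policy which sees only the value $1/2$ gives some box $j\le m$ searches. If that box is the good one, this history has probability $(3/4)^j$. The next look there has value $\frac582^{-j-1}$, while the last look made in the other box has value at most $\frac122^{-j-1}$. By Lemma 2 the excess is at least $(3/8)^m/16$, so the ratio is at least $1+1/24$. By averaging, a randomized policy has ratio at least $1+1/48$ under one of the two laws. The exclusion of atoms at 0 in Theorem 1 therefore cannot be removed.

(c) *Neighboring deadlines can conflict forever.* Take $p=(\frac25,\frac35)$ and $\alpha_{1j}=1/2$, and let $\alpha_{21},\alpha_{22},\dots$ alternate between $9/10$ and $5/18$, starting with $9/10$. Measure failure probabilities in units of $\frac254^{-j}$.

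At deadline $4j+1$, the allocation $(2j+1,2j)$ gives 2, and every other gives at least $2.35$. At deadline $4j+2$, the allocation $(2j,2j+2)$ gives $1.375$, and every other gives at least $1.75$. No sequence of searches passes through both optimal allocations. Every policy, randomized or not, therefore has ratio at least $1.08$ at one of these two deadlines, for every $j$.

Here $B(1/10)$ holds and the law is known, yet no asymptotically strongly optimal policy exists. So Corollary 1 cannot be extended to all arrays, and some spacing of the deadlines is necessary in Corollary 2.
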